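\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}

\title{A short proof of the criterion for convergence of randomly indexed
sequences to multivariate scale-mixed stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bL}{\boldsymbol{L}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\maketitle

\begin{center} {\bf Abstract} \end{center}

A sequence of random vectors is considered that, after scalar
normalization, converges weakly to a nondegenerate centered elliptically
contoured stable law. Its index is replaced by an independent random
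index tending to infinity in probability. Korolev and Zeifman proved that
the resulting sequence, normalized by non-random scalars, has a limit law
if and only if the correspondingly normalized index has one, and that the
limit is a scale mixture of the stable law. A short self-contained proof
of this theorem is given. One inequality, valid uniformly in the scale,
reduces the theorem to the continuity theorem for Laplace transforms. The
argument also shows that the index need not tend to infinity if the
non-random normalizing constants of the randomly indexed sequence do.

\section{Introduction}

This paper deals with the main limit theorem of V.~Korolev and A.~Zeifman
\cite[Theorem~5]{KZ}. Let random vectors $b_k^{-1/\alpha}\bS_k$ converge
weakly to a nondegenerate centered elliptically contoured $\alpha$-stable
vector $\bY$. Let the indices $N_n$ be independent of $\{\bS_k\}$ and tend
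to infinity in probability. The theorem says that
$\bZ_n=d_n^{-1/\alpha}\bS_{N_n}$ has a limit law if and only if
$U_n=b_{N_n}/d_n$ converges weakly to some $U$. The limit law is then that
of $U^{1/\alpha}\bY$ with independent factors. In particular, the theorem
explains how heavy-tailed laws, such as the generalized Linnik laws, arise
from random sums of vectors with finite covariance matrices.

Sufficient conditions of this kind, called transfer theorems, go back to
Robbins \cite{Robbins}, Dobrushin \cite{Dobrushin} and Gnedenko and Fahim
\cite{GF}. A general one with a short proof is due to Kern \cite{Kern}.
Converse statements were studied, among others, by Sz\'asz and Freyer
\cite{SF} and by Korolev \cite{K94,K97}.

Necessity is the laborious direction. In \cite{KZ} the sequence $\{U_n\}$
is first shown to be tight by a chain of tail estimates. Next, a transfer
theorem for operator normalization and random fields \cite{KK94,KK95} is
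applied along subsequences. This shows that the L\'evy--Prokhorov distance
from $U_n$ to the set of admissible mixing laws tends to zero. Finally, an
identifiability lemma reduces that set to one point. In \cite{KZa,KZb},
where the setting is wider (double arrays with centering), $\bZ_n$ is
compared with an accompanying mixture, here $U_n^{1/\alpha}\bY$, through
characteristic functions. That comparison requires the tightness of
$\{U_n\}$ in advance. Tightness is either assumed there or, for sums of
independent variables, derived from symmetrization and L\'evy's
inequality, and the converse again needs a subsequence argument.

We borrow the accompanying mixture from \cite{KZa,KZb}, but compare the
distribution functions of one-dimensional projections in the uniform
(Kolmogorov) distance. This distance is unchanged by rescaling, so nothing
has to be known about the size of $U_n$. The device is familiar from
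estimates of convergence rates, see, e.\,g., \cite{Dobler,Shevtsova}. The
closest argument is that of D\"obler \cite[Section~2]{Dobler}. He combines
it with the Berry--Esseen inequality and with the normal case of identity
(1) below to obtain the sufficiency part for univariate sums with finite
third moments. Thus none of our tools is new. Our contribution is the
observation that, with P\'olya's theorem in place of a rate of
convergence, this comparison yields the whole criterion, necessity
included.

The main features of the proof are these:

\begin{itemize}
\item both directions follow from one inequality and one identity;
\item the tail estimates, the general transfer theorem, the set of
admissible mixing laws and the subsequence argument are not needed, and
identifiability is obtained as a by-product;
\item the condition that $N_n\to\infty$ in probability can be replaced by
$d_n\to\infty$ whatever the structure of $\bS_k$ is. For sums of
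independent vectors this fact is quoted from earlier work in
\cite[Remark~2]{KZ}.
\end{itemize}

Section 2 fixes the notation and recalls the textbook facts that we use.
Section 3.1 contains the theorem and its proof. Section 3.2 treats
arbitrary independent indices and special limit laws.

\section{Preliminaries}

\subsection{Notation. Stable distributions and their scale mixtures}

We mostly keep the notation of \cite{KZ}. Thus $\Law(\cdot)$ is the law of
a random element, $\Longrightarrow$ means weak convergence to a
probability law, and $\circ$ marks a product of independent factors. For a
nonnegative random variable $U$ we write $\psi^{(U)}(s)=\E e^{-sU}$,
$s\ge0$.

Fix $r\in\mathbb{N}$, $\alpha\in(0,2]$ and a positive definite
$(r\times r)$-matrix $\Sigma$, and put
$$
q(\bt)=(\bt^{\top}\Sigma\bt)^{\alpha/2},\qquad \bt\in\R^r.
$$
The centered elliptically contoured stable law
$\mathfrak{S}_{\alpha,\Sigma,0}$ is the law with characteristic function
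$e^{-q(\bt)}$. Let $\bY=\bS(\alpha,\Sigma,0)$ be a random vector with this
law. Since $q(u^{1/\alpha}\bt)=uq(\bt)$ for $u\ge0$, conditioning on $U$
gives
$$
\E\exp\{i\bt^{\top}(U^{1/\alpha}\circ\bY)\}=\psi^{(U)}\big(q(\bt)\big),
\qquad \bt\in\R^r.\eqno(1)
$$
If $V$ is the distribution function of $U$, then
$\Law(U^{1/\alpha}\circ\bY)$ is the scale-mixed stable distribution
$\int_{[0,\infty)}\mathfrak{S}_{\alpha,u^{2/\alpha}\Sigma,0}(\cdot)\,dV(u)$.
An atom of $U$ at zero is allowed; the law corresponding to $u=0$ is the
unit mass at the origin.

\subsection{Classical facts on weak convergence}

By the theorems of L\'evy and Cram\'er--Wold
\cite[Sections 26 and 29]{Billingsley}, weak convergence to a given law on
$\R^r$ is equivalent to pointwise convergence of the characteristic
functions to that of this law. It is also equivalent to weak convergence
of all one-dimensional projections to those of this law. We need two more
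textbook results, whose proofs are recalled for completeness.

\smallskip

{\sc Lemma 1} (P\'olya). {\it If distribution functions $H_k$ converge
weakly to a continuous distribution function $H$, then
$\sup_x|H_k(x)-H(x)|\to0$.}

\smallskip

{\sc Proof}. Given $m\ge2$, choose $x_j$ with $H(x_j)=j/m$, $0<j<m$. By
monotonicity the supremum is at most $1/m+\max_j|H_k(x_j)-H(x_j)|$. Let
$k\to\infty$ and then $m\to\infty$. \hfill$\square$

\smallskip

{\sc Lemma 2} (continuity theorem, see \cite[Section XIII.1]{Feller}).
{\it Let $U_n\ge0$. If $\psi^{(U_n)}(s)\to\psi(s)$ for all $s>0$ and
$\psi(0+)=1$, then $U_n\Longrightarrow U$ for some nonnegative random
variable $U$.}

\smallskip

{\sc Proof}. The variables $T_n=e^{-U_n}$ lie in $[0,1]$ and all their
moments converge. By the Weierstrass theorem, $\E g(T_n)$ converges for
every $g\in C[0,1]$. By the Riesz theorem, the limit is $\E g(T)$ for some
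$T$ with values in $[0,1]$. In particular, $\E T^s=\psi(s)$ for $s>0$, so
$\Prob(T>0)=\psi(0+)=1$. Hence $U_n=-\log T_n\Longrightarrow-\log T$.
\hfill$\square$

\section{Convergence of randomly indexed sequences to scale-mixed stable
distributions}

\subsection{The transfer theorem and its converse}

Let $\{b_k\}_{k\ge1}$ and $\{d_n\}_{n\ge1}$ be positive numbers, and let
$\{\bS_k\}_{k\ge1}$ be random vectors in $\R^r$ such that
$$
\Law\big(b_k^{-1/\alpha}\bS_k\big)\Longrightarrow
\mathfrak{S}_{\alpha,\Sigma,0}\qquad(k\to\infty).\eqno(2)
$$
For each $n$ let $N_n$ be a positive integer-valued random variable
independent of $\{\bS_k\}_{k\ge1}$. Put
$$
\bZ_n=d_n^{-1/\alpha}\bS_{N_n},\qquad U_n=b_{N_n}/d_n,\qquad
\bW_n=U_n^{1/\alpha}\circ\bY.
$$
The next statement is Theorem 5 of \cite{KZ}, whose conditions (i)--(iii)
are written there in terms of the distribution function $V$ of $U$. In
\cite{KZ} the sequences $\{b_k\}$ and $\{d_n\}$ are also assumed to
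increase to infinity. We do not need this.

\smallskip

{\sc Theorem 1}. {\it Assume that $(2)$ holds and that $N_n\to\infty$ in
probability. Let $F$ be a probability distribution on $\R^r$. Then
$\Law(\bZ_n)\Longrightarrow F$ if and only if there is a nonnegative
random variable $U$ such that
$$
b_{N_n}/d_n\Longrightarrow U\qquad\text{and}\qquad
F=\Law(U^{1/\alpha}\circ\bY).
$$
The last equality determines the law of $U$ uniquely.}

\smallskip

{\sc Proof}. Fix $\bt\ne0$. Let $H_k$ and $H$ be the distribution
functions of $b_k^{-1/\alpha}\bt^{\top}\bS_k$ and $\bt^{\top}\bY$. The
function $H$ is continuous, because its characteristic function
$v\mapsto e^{-|v|^{\alpha}q(\bt)}$ is integrable. So, by (2) and Lemma 1,
$\varepsilon_k=\sup_x|H_k(x)-H(x)|\to0$. Conditioning on $N_n$, for every
$x\in\R$ we get
$$
\big|\Prob(\bt^{\top}\bZ_n<x)-\Prob(\bt^{\top}\bW_n<x)\big|
=\big|\E\big[H_{N_n}(xU_n^{-1/\alpha})-H(xU_n^{-1/\alpha})\big]\big|
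\le\E\varepsilon_{N_n}.\eqno(3)
$$
The right-hand side tends to zero, since $\varepsilon_{N_n}\le1$ and
$\varepsilon_{N_n}\to0$ in probability. As $\bt$ is arbitrary, the
Cram\'er--Wold theorem shows that
$$
\Law(\bZ_n)\Longrightarrow F\quad\text{if and only if}\quad
\Law(\bW_n)\Longrightarrow F.\eqno(4)
$$

{\it The `if' part}. If $U_n\Longrightarrow U$, then
$\psi^{(U_n)}\to\psi^{(U)}$ pointwise. By (1) we have
$\bW_n\Longrightarrow U^{1/\alpha}\circ\bY$, and by (4) the sequence
$\bZ_n$ has the same limit.

\smallskip

{\it The `only if' part}. Let $\Law(\bZ_n)\Longrightarrow F$, let $f$ be
the characteristic function of $F$, and choose $\bt_0$ with $q(\bt_0)=1$.
By (1) and (4),
$$
\psi^{(U_n)}(s)=\E\exp\{is^{1/\alpha}\bt_0^{\top}\bW_n\}\longrightarrow
f(s^{1/\alpha}\bt_0),\qquad s>0.
$$
The limit tends to $f(0)=1$ as $s\downarrow0$. By Lemma 2,
$U_n\Longrightarrow U$ for some $U\ge0$, and the `if' part gives
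$F=\Law(U^{1/\alpha}\circ\bY)$.

Finally, by (1), every $U$ with $F=\Law(U^{1/\alpha}\circ\bY)$ has the
Laplace transform $f(s^{1/\alpha}\bt_0)$, so its law is unique.
\hfill$\square$

\smallskip

{\sc Remark 1}. The bound (3) holds however large $U_n$ is.
Characteristic functions admit no such uniform bound. For example, let
$r=1$ and let $\bS_k$ be integer-valued. The characteristic function of
$b_k^{-1/\alpha}\bS_k$ is then periodic, so its uniform distance from
$e^{-q}$ is at least $1$ for every $k$. This is why the comparison in
\cite{KZa,KZb} begins with the tightness of $\{U_n\}$.

\subsection{Arbitrary independent indices and special limit laws}

The results on random sums in \cite[Section 4.2]{KZ} rest on a version of
the criterion in which $N_n$ need not tend to infinity. The equality in
(3) gives this version too, and the vectors $\bS_k$ do not have to be
sums.

\smallskip

{\sc Theorem 2}. {\it Theorem $1$ remains true if the condition that
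$N_n\to\infty$ in probability is replaced by $d_n\to\infty$.}

\smallskip

{\sc Proof}. For every $m\ge1$ the left-hand side of (3) is at most
$$
\max_{k\le m}\big|(H_k-H)\big(x(d_n/b_k)^{1/\alpha}\big)\big|
+\sup_{k>m}\varepsilon_k.
$$
Let $x\ne0$. The first term tends to zero as $n\to\infty$, because $H_k-H$
vanishes at $\pm\infty$. The second tends to zero as $m\to\infty$. Thus
the left-hand side of (3) tends to zero for all $x\ne0$. Convergence of
distribution functions on a dense set implies weak convergence, so (4)
holds. The rest of the proof of Theorem 1 applies without change.
\hfill$\square$

\smallskip

For $\gamma\in(0,1]$ let $S(\gamma,1)$ be the positive stable random
variable with Laplace transform $e^{-s^{\gamma}}$. In particular,
$S(1,1)=1$.

\smallskip

{\sc Corollary 1}. {\it Assume that $(2)$ holds and that either
$N_n\to\infty$ in probability or $d_n\to\infty$. Let $\gamma\in(0,1]$ and
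let $U$ be a nonnegative random variable. Then}
$$
\bZ_n\Longrightarrow U^{1/(\alpha\gamma)}\circ\bS(\alpha\gamma,\Sigma,0)
\quad\text{\it if and only if}\quad
b_{N_n}/d_n\Longrightarrow U^{1/\gamma}\circ S(\gamma,1).
$$

{\sc Proof}. The variable $Q=U^{1/\gamma}\circ S(\gamma,1)$ has the
Laplace transform $\psi^{(U)}(s^{\gamma})$. By (1), both
$Q^{1/\alpha}\circ\bY$ and
$U^{1/(\alpha\gamma)}\circ\bS(\alpha\gamma,\Sigma,0)$ have the
characteristic function $\psi^{(U)}(q(\bt)^{\gamma})$. Apply Theorem 1 or
2, including the uniqueness of the mixing law. \hfill$\square$

\smallskip

Corollary 1 contains Theorems 6 and 7 of \cite{KZ}. To specialize it, for
$\beta\in(0,2]$ and $\nu>0$ let $\bL_{\beta,\Sigma,\nu}$ be the
generalized Linnik vector, with characteristic function
$[1+(\bt^{\top}\Sigma\bt)^{\beta/2}]^{-\nu}$. Let $M_{\gamma,\nu}$ be the
generalized Mittag-Leffler variable, with Laplace transform
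$(1+s^{\gamma})^{-\nu}$. A gamma-distributed $U$, with
$\psi^{(U)}(s)=(1+s)^{-\nu}$, gives Corollaries 5 and 6 of \cite{KZ} in
the following form.

\smallskip

{\sc Corollary 2}. {\it Under the conditions of Corollary $1$, for
$\nu>0$ we have $\bZ_n\Longrightarrow\bL_{\alpha\gamma,\Sigma,\nu}$ if and
only if $b_{N_n}/d_n\Longrightarrow M_{\gamma,\nu}$.}

\smallskip

Now let $b_k^{-1/2}\bS_k$ converge weakly to the centered normal law
$\mathfrak{N}_{\Sigma}$ with covariance matrix $\Sigma$. Then (2) holds
with $\alpha=2$ and with $b_k/2$ in place of $b_k$. Corollary 1 with
$\gamma=\beta/2$ yields our last statement.

\smallskip

{\sc Corollary 3}. {\it Assume that
$\Law(b_k^{-1/2}\bS_k)\Longrightarrow\mathfrak{N}_{\Sigma}$ and that
either $N_n\to\infty$ in probability or $d_n\to\infty$. Let
$\beta\in(0,2]$ and let $U$ be a nonnegative random variable. Then}
$$
d_n^{-1/2}\bS_{N_n}\Longrightarrow U^{1/\beta}\circ\bS(\beta,\Sigma,0)
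\quad\text{\it if and only if}\quad
b_{N_n}/d_n\Longrightarrow 2U^{2/\beta}\circ S(\beta/2,1).
$$

This is Theorem 8 of \cite{KZ} with two misprints corrected: the
normalization must be $d_n^{-1/2}$ and the factor $2$ must be present, as
they are in Corollaries 7 and 8 of that paper.

\end{document}
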